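# Real Zeros of Random Sums of Products of Sparse Polynomials: a Hadamard Product Study

Claude

*Autonomous unpublished manuscript*

## Abstract

The real τ-conjecture predicts that a sum of $m$ products of $N$ polynomials, each with $t$ monomials, has polynomially many real zeros. For independent standard Gaussian coefficients, Briquel and Bürgisser bounded the expected number by $O(mN^2t)$, which left its true order open. In this work, we determine that order. For products of at most $N$ factors and all $N,t\ge2$, the supremum of the expectation over all supports is $\Theta\big(\sqrt t\,(\sqrt{mL}+NL)\big)$, where $L=\min\{m,\log_2t\}$. We view the polynomial as a polynomial neural network at initialization and analyze it one factor at a time, as in the derivation of its neural tangent kernel. For centered Gaussians with arbitrary variances, we show that the order is $\Theta(mNt)$. We also prove a smoothed form of the conjecture, which holds even when the relative noise is exponentially small.

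## 1 Introduction

In algebraic complexity theory, counting real zeros is a proposed route to circuit lower bounds. Koiran (2011) conjectured that a nonzero sum of $m$ products of $N$ polynomials with at most $t$ monomials each has $\mathrm{poly}(mNt)$ real zeros, whatever its degree. He showed that this would rule out polynomial-size constant-free circuits for the permanent.

Briquel and Bürgisser (2020) confirmed the conjecture on average: standard Gaussian coefficients give $O(mN^2t)$ real zeros in expectation. For a single sparse polynomial, Jindal et al. (2020) found that the sharp order is $\sqrt t$. To our knowledge, the sharp order for sums of products has remained unknown. The obstacle is that such a sum is not a Gaussian process, so its covariance does not determine its density of zeros.

A sum of products of linear forms with Gaussian weights is also a polynomial neural network (PNN) at initialization. Wu et al. (2022) compute the neural tangent kernel (NTK) of PNNs by varying one factor of the Hadamard product at a time. The remaining factors contribute a product of kernels, and by symmetry every factor plays the same role. We apply this idea to the *sign* of the network. This yields an estimate that holds at every finite width and is accurate enough to give the sharp order.

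Our contributions are the following:

- We bound the density of real zeros in terms of the product kernel and a leave-one-out vector, with no assumption on the width.
- We determine the average-case order in the real τ-conjecture up to absolute constants. For $m=N=t=n$, it is $n^{3/2}\log n$, whereas the previous bound was $n^4$.
- We obtain the sharp order $mNt$ for arbitrary variances. We also prove a bound polynomial in $m,N,t$ and $\log(1/\varepsilon)$ for any instance perturbed by relative noise $\varepsilon$.

## 2 Background

This section fixes the model and reviews the closest work.

### 2.1 Notation

We study

$$F(x)=\sum_{j=1}^m\prod_{n=1}^{N_j}f_{jn}(x),\qquad f_{jn}(x)=\sum_{k\in S_{jn}}a_{jnk}\,x^k,\tag{1}$$

where $1\le N_j\le N$, and each support $S_{jn}$ is a nonempty set of at most $t$ nonnegative integers. The weights $a_{jnk}$ are independent Gaussians with standard deviations $v_{jnk}>0$.

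We denote by $Z(F)$ the number of distinct real zeros. We denote by $Z^*(m,N,t)$ the supremum of $\mathbb EZ(F)$ over all $N_j$ and $S_{jn}$ when the weights are $\mathcal N(0,1)$. Positive inputs are written $x=e^{-s}$, and $Z_I$ counts the zeros with $s\in I$. The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants.

The angular speed of a curve $\mathbf u(s)$ with nonzero coordinates is

$$\operatorname{sp}(\mathbf u):=\Big\|\frac{d}{ds}\frac{\mathbf u}{\|\mathbf u\|}\Big\|=\min_{c\in\mathbb R}\Big(\sum_i\frac{u_i^2}{\|\mathbf u\|^2}\Big(\frac{u_i'}{u_i}-c\Big)^2\Big)^{1/2}.\tag{2}$$

### 2.2 Real zeros of random sparse polynomials

Edelman and Kostlan (1995) express the expected number of zeros of a centered Gaussian polynomial as the length of a spherical curve, divided by $\pi$. For $t$ monomials with standard weights, Bürgisser, Ergür and Tonelli-Cueto (2019) obtain $O(\sqrt t\log t)$. Jindal et al. (2020) remove the logarithm and prove a matching lower bound using rapidly growing exponents, a device that we reuse.

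For the model (1), Descartes' rule gives only $O(mt^N)$. The bound of Briquel and Bürgisser (2020) rests on the Rice formula. It also covers some non-Gaussian laws, with constants that depend on their densities and moments.

### 2.3 Neural networks with Hadamard product

A PNN multiplies several layers entrywise and sums the result. Eq. (1) is such a network, with width $m$, identity activation, $t$-sparse rows, and input $(1,x,x^2,\dots)$. For centered weights, its covariance has the product form

$$\mathbb E\,F(x)F(x')=\sum_j\prod_n\kappa_{jn}(x,x'),\qquad\kappa_{jn}(x,x')=\sum_{k\in S_{jn}}v_{jnk}^2(xx')^k.$$

Wu et al. (2022) derive the analogous product form for the NTK of ReLU PNNs and use it to study extrapolation and spectral bias. Their concentration bound asks for a width exponential in $N$, because products have heavy tails. We use their factor-by-factor method but none of their theorems. In our problem, the heavy tails reduce the number of zeros.

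## 3 Analysis of random sums of products

Section 3.1 gives the basic estimate. Section 3.2 applies it to standard weights, and Section 3.3 treats general variances and means.

### 3.1 Product kernel and density of zeros

Let the weights be centered. Let $G_1,\dots,G_m$ be independent, where $G_j$ is a product of $N_j-1$ independent standard Gaussians and an empty product equals one. Define

$$K_j(s)=\prod_n\kappa_{jn}(e^{-s},e^{-s}),\qquad Q_j(s)=\sqrt{K_j(s)}\,G_j,\qquad\omega_j(s)=\frac{|Q_j(s)|}{\|\mathbf Q(s)\|}.$$

We call $\mathbf Q$ the *leave-one-out vector*. Let $\lambda_{jn}$ be the angular speed of the curve $(v_{jnk}e^{-ks})_{k\in S_{jn}}$.

**Theorem 1 (Density of zeros).** *For centered weights and every interval $I$,*

$$\mathbb EZ_I\le\frac1\pi\int_I\mathbb E\Big[\operatorname{sp}(\mathbf Q)+\sum_{j=1}^m\omega_j\sum_{n=1}^{N_j}\lambda_{jn}\Big]\,ds.$$

**Remark:** The first term measures how the products overtake one another. The second counts the zeros of each factor, discounted by the share $\omega_j$ of its product. For $m=1$, equality holds by the Edelman–Kostlan formula.

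The proof, in Appendix B, moves the input in one factor at a time and applies the arc-cosine formula to each move.

### 3.2 Standard Gaussian weights

We can now state the main result.

**Theorem 2 (Sharp average-case order).** *Let $m\ge1$, $N\ge2$, $t\ge2$ and $L=\min\{m,\log_2t\}$. Then*

$$Z^*(m,N,t)\asymp\sqrt t\,\big(\sqrt{mL}+NL\big).$$

**Remark:** Once $m\ge\log_2t$, the width and the number of factors contribute additively. The logarithm is absent for a single sparse polynomial, but it is necessary as soon as products of two factors are allowed.

The upper bound comes from a finer statement, in which the contribution of the width decays exponentially with the length of the products.

**Theorem 3 (Upper bound by product length).** *There is an absolute constant $\theta\in(0,1)$ with the following property. Let $t\ge2$, let the weights be standard, and let $m_r$ be the number of products with exactly $r$ factors. Then $\mathbb EZ(F)\lesssim mN\sqrt t$, and*

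$$\mathbb EZ(F)\lesssim\sqrt t\,(N\log t+\log m)+\sqrt{t\log t}\,\sum_{r=1}^Nr\,\theta^r\sqrt{m_r}.$$

The proof has two main steps. First, we charge the zeros created by dominant products to the growth of $\log\|\mathbf Q\|$, whose total range is small. Second, we show that few long products can be comparable in size. This resembles freezing in the random energy model (Derrida, 1981). Theorems 2 and 3 are proved in Appendix C.

### 3.3 Arbitrary variances and smoothed analysis

If an adversary chooses the scale of every weight, the order becomes linear in the number of weights.

**Theorem 4 (Arbitrary variances).** *For centered weights with any variances, $\mathbb EZ(F)\le1+6mNt$. The supremum over supports and variances is at least $mN(t-1)/4$.*

Next, we let the adversary choose the means as well.

**Theorem 5 (Smoothed real τ-conjecture).** *Let $0<\varepsilon\le1$, and suppose that $v_{jnk}\ge\varepsilon\,|\mathbb Ea_{jnk}|$ for every weight. Then*

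$$\mathbb EZ(F)\lesssim(mNt)^2\big(\log m+N\log(8t/\varepsilon)\big)^2.$$

**Remark:** Take any deterministic instance, and multiply each nonzero coefficient by an independent $\mathcal N(1,\varepsilon^2)$ variable. The expected number of real zeros is then polynomial even for $\varepsilon=2^{-\mathrm{poly}(mNt)}$. Neither the degree nor the size of the coefficients enters the bound.

Both proofs are in Appendix D. The second combines the product structure with Jensen's formula, in the tradition of Littlewood and Offord (1939).

## 4 Examples

The table evaluates Theorem 2 in four regimes.

| Regime | Briquel–Bürgisser bound | True order |
|---|---|---|
| Products of binomials, $t=2$ | $mN^2$ | $\sqrt m+N$ |
| Two factors, $m\ge\log_2t$ | $mt$ | $\sqrt{mt\log t}$ |
| Few products, $m\le\log_2t$ | $mN^2t$ | $mN\sqrt t$ |
| $m=N=t=n$ | $n^4$ | $n^{3/2}\log n$ |

One may also require every product to have exactly $N$ factors. Theorem 3 still applies, and Appendix C.3 gives the lower bound $\sqrt t\,(4^{-N}\sqrt{mL}+NL)$, up to a constant. Hence the order in Theorem 2 is unchanged for bounded $N$. For $N\ge C\log m$, with $C$ a large absolute constant, the order is $NL\sqrt t$.

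## 5 Conclusion

The factor-by-factor analysis of Hadamard products controls sign changes as well as tangent kernels. It gives the exact order of the average-case real τ-conjecture, both for standard weights and for arbitrary variances. The smoothed bound shows that any worst-case counterexample must lose, in expectation, all but polynomially many zeros under exponentially small relative noise.

## References

- I. Briquel and P. Bürgisser. The real tau-conjecture is true on average. *Random Structures & Algorithms*, 2020.
- P. Bürgisser, A. A. Ergür and J. Tonelli-Cueto. On the number of real zeros of random fewnomials. *SIAM J. Appl. Algebra Geom.*, 2019.
- B. Derrida. Random-energy model: an exactly solvable model of disordered systems. *Phys. Rev. B*, 1981.
- A. Edelman and E. Kostlan. How many zeros of a random polynomial are real? *Bull. Amer. Math. Soc.*, 1995.
- G. Jindal, A. Pandey, H. Shukla and C. Zisopoulos. How many zeros of a random sparse polynomial are real? *ISSAC*, 2020.
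- P. Koiran. Shallow circuits with high-powered inputs. *Innovations in Computer Science*, 2011.
- J. E. Littlewood and A. C. Offord. On the number of real roots of a random algebraic equation II. *Proc. Cambridge Philos. Soc.*, 1939.
- A. Prékopa. On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)*, 1973.
- Y. Wu, Z. Zhu, F. Liu, G. G. Chrysos and V. Cevher. Extrapolation and spectral bias of neural nets with Hadamard product: a polynomial net study. *NeurIPS*, 2022.

## Contents of the Appendix

- Appendix A collects standard facts.
- Appendix B proves the density bound.
- Appendix C proves the results for standard weights.
- Appendix D treats arbitrary variances and means.
- Appendix E discusses limitations.

## A Theoretical background

Throughout, $g\sim\mathcal N(0,1)$.

**(F1) Arc-cosine formula.** If two nonzero centered jointly Gaussian variables form an angle $\phi$ in $L^2$, they have opposite signs with probability $\phi/\pi$.

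**(F2) Frullani's identity.** If $\Phi$ is bounded and nonincreasing on $(0,\infty)$, then

$$\int_0^\infty\big(\Phi(s/4)-\Phi(s)\big)\frac{ds}s=\big(\Phi(0+)-\Phi(\infty)\big)\log4.$$

**(F3) Log-concavity (Prékopa, 1973).** Convolutions of log-concave densities on $\mathbb R$ are log-concave, and so are their tail functions.

**(F4) Small values.** We have $\mathbb E\log g^2\approx-1.27>-2$. Also, $\mathbb E|ag+c|^{-1/2}\le2|a|^{-1/2}$ for all $a\ne0$ and all $c$, because the density of $g$ is below $1/2$.

**(F5) Jensen's bound.** An entire function $\Psi$ with $\Psi(s_0)\ne0$ has at most $\log_2\big(\max_{|s-s_0|\le2\rho}|\Psi(s)|/|\Psi(s_0)|\big)$ zeros in the disc $|s-s_0|\le\rho$.

## B Proof of Theorem 1

**The positive zeros are almost surely simple.** Choose a weight $a$ of $f_{11}$, with monomial $x^k$. Write $F=ah+R$, where $h=x^k\prod_{n\ge2}f_{1n}$ and $(h,R)$ is independent of $a$. A multiple zero with $h\ne0$ forces $-a$ to be one of the finitely many critical values of the rational function $R/h$. This has probability zero.

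If $m\ge2$, then at a positive zero of $h$, the value of $F$ is the sum of the other products. That sum is independent of $h$ and is almost surely nonzero there. If $m=1$, the first argument applies to each factor separately, and independent factors almost surely share no positive zero.

**Moving one factor at a time.** Let $g_{jn}(s)$ be $f_{jn}(e^{-s})$ divided by its standard deviation. Then

$$F(e^{-s})=\sum_j\sqrt{K_j(s)}\prod_ng_{jn}(s).$$

Fix $s<s'$. We pass from this value to $F(e^{-s'})$ in several moves. The first replaces every $K_j(s)$ by $K_j(s')$. Each later move replaces a single $g_{jn}(s)$ by $g_{jn}(s')$. All intermediate values are almost surely nonzero, so opposite signs at the two ends require a sign change in some move.

For the first move, condition on all factors with $n\ge2$. The two values are linear forms in the standard Gaussian vector $(g_{j1}(s))_j$. Their coefficient vectors have the joint law of $(\mathbf Q(s),\mathbf Q(s'))$. By (F1), the sign changes with probability at most $\frac1\pi\int_s^{s'}\mathbb E\operatorname{sp}(\mathbf Q)$.

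For the move of the factor $(j,n)$, condition on all factors except $f_{jn}$ and the $f_{l1}$ with $l\ne j$. The two values are

$$\tilde Q_j\,g_{jn}(s)+\sum_{l\ne j}\tilde Q_l\,g_l\qquad\text{and}\qquad\tilde Q_j\,g_{jn}(s')+\sum_{l\ne j}\tilde Q_l\,g_l.$$

Here the $g_l$ are independent standard Gaussians, independent of $f_{jn}$. The vector $\tilde{\mathbf Q}$ has the law of $\mathbf Q(s')$, whichever $n$ is being moved.

Let $\phi\le\int_s^{s'}\lambda_{jn}$ be the angle between $g_{jn}(s)$ and $g_{jn}(s')$, and put $\tilde\omega=|\tilde Q_j|/\|\tilde{\mathbf Q}\|$. The angle $\psi$ between the two values satisfies

$$\sin(\psi/2)=\tilde\omega\sin(\phi/2)\le\sin(\tilde\omega\phi/2).$$

Hence $\psi\le\tilde\omega\phi$, and the sign changes with probability at most $\frac1\pi\mathbb E\omega_j(s')\int_s^{s'}\lambda_{jn}$.

**Summation.** For compact $I$, add these bounds over the cells of a partition, and let the mesh tend to zero. Since the zeros are simple, the number of sign changes almost surely converges to $Z_I$. Fatou's lemma and the continuity of $\mathbb E\omega_j$ give the claim. Monotone convergence extends it to every interval. ∎

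## C Proofs for standard weights

### C.1 Two lemmas

The first lemma bounds the motion of a factor by the growth of its kernel.

**Lemma 1.** *Let $S$ be a set of at most $t$ nonnegative integers with $0\in S$. For $s>0$, put*

$$V(s)=\sum_{k\in S}e^{-2ks},\qquad\nu(s)=\Big(\frac1{V(s)}\sum_{k\in S}k^2e^{-2ks}\Big)^{1/2}.$$

*Then*

$$\int_0^\infty\nu\,ds\le5\sqrt t\qquad\text{and}\qquad s\,\nu(s)\le2\sqrt t\,\log\frac{V(s/4)}{V(s)}.$$

*Proof.* Write $V=V(s)\ge1$ and $D=V(s/4)-V(s)$. For $u\ge0$,

$$ue^{-u}\le2\sinh(u/2)\,e^{-u}\le e^{-u/2}-e^{-2u}\le1.$$

Taking $u=ks$ and summing the squares gives $(s\nu)^2V\le\min\{D^2,D\}$. Therefore

$$s\nu\le\min\Big\{\frac D{\sqrt V},\sqrt D\Big\}\le\frac{3D}{2\sqrt V+\sqrt D}\le3\Big(\sqrt{V(s/4)}-\sqrt{V(s)}\Big).$$

The first claim follows from (F2). The second follows from $V(s/4)\le t$ and the inequality $b-a\le b\log(b/a)$ for $0<a\le b$. ∎

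The second lemma improves on the Cauchy–Schwarz inequality for long products.

**Lemma 2.** *Let $\theta=\big((\mathbb E|g|^{1/8})^2/\mathbb E|g|^{1/4}\big)^{1/3}<1$ and $p_j=\mathbb E\omega_j^2$. Then*

$$\mathbb E\omega_j\le4p_j+6\,\theta^{N_j-1}\sqrt{p_j}.$$

*Proof.* The cases $m=1$ and $N_j=1$ are immediate. Otherwise, put $r=N_j-1$, $G=G_j$ and $P(y)=\Pr(|G|>y)$.

The density of $\log|g|$ is proportional to $\exp(u-e^{2u}/2)$, which is log-concave. By (F3), $\sqrt y\,P(y)$ is a log-concave function of $\log y$. It tends to zero at both ends. So it attains its maximum $A$ at some $y_0$, and it is nondecreasing on $(0,y_0]$.

We first show that $P(y_0)$ is exponentially small. Since $P(y)\le\min\{1,A/\sqrt y\}$,

$$\mathbb E|G|^{1/4}=\int_0^\infty\tfrac14y^{-3/4}P(y)\,dy\le2\sqrt A.$$

Markov's inequality gives

$$A\,P(y_0)^3=\big(y_0^{1/8}P(y_0)\big)^4\le\big(\mathbb E|G|^{1/8}\big)^4.$$

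Combining the two and factoring the moments, we get $P(y_0)^3\le4\theta^{6r}$. Thus $P(y_0)\le2\theta^{2r}$.

Now fix $a>0$, and let $Y=\min\{1,a|G|\}$ and $z=\min\{y_0,1/a\}$. By monotonicity of $\sqrt yP(y)$,

$$\mathbb E\big[Y;|G|\le y_0\big]\le a\int_0^zP(y)\,dy\le2azP(z).$$

If $z=1/a$, the right side is at most $2\mathbb EY^2$. If $z=y_0$, it is at most $2\mathbb E[Y;|G|>y_0]$. By Cauchy–Schwarz,

$$\mathbb EY\le2\mathbb EY^2+3\mathbb E\big[Y;|G|>y_0\big]\le2\mathbb EY^2+3\sqrt2\,\theta^r\sqrt{\mathbb EY^2}.$$

Apply this conditionally on $(G_l)_{l\ne j}$, with $a^2=K_j/\sum_{l\ne j}Q_l^2$. Then $\omega_j\le Y\le\sqrt2\,\omega_j$. Averaging, and using concavity of the square root, proves the lemma. ∎

### C.2 Proof of Theorem 3

The law of $F$ is invariant under $x\mapsto-x$. If $D$ is the largest exponent in the supports, then $x^{DN}F(1/x)$ again has the form (1), with the same $N_j$. Almost surely, $\pm1$ are not zeros. It therefore suffices to bound $\mathbb EZ_I$ for $I=(0,\infty)$. All integrals below are over this interval.

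Let $d_j=\sum_n\min S_{jn}$. Let $V_{jn}$ and $\nu_{jn}$ be the functions of Lemma 1 for the set $S_{jn}-\min S_{jn}$, and put $\nu_j=\sum_n\nu_{jn}$. Then

$$K_j(s)=e^{-2d_js}\prod_nV_{jn}(s).$$

Multiplying all $K_j$ by a common positive function changes neither $\omega_j$ nor $\operatorname{sp}(\mathbf Q)$. So we may subtract a constant from the $d_j$ and assume $\min_jd_j=0$.

Put $\delta_j(s)=\log\big(K_j(s/4)/K_j(s)\big)$. The product form and Lemma 1 give

$$\delta_j\ge\tfrac32d_js,\qquad s\,(d_j+\nu_j)\le2\sqrt t\,\delta_j.\tag{3}$$

Define the nonincreasing potential $\Phi=\log\|\mathbf Q\|^2$, and its increment

$$\Delta(s)=\Phi(s/4)-\Phi(s)=\log\sum_j\omega_j(s)^2e^{\delta_j(s)}.$$

By concavity, $\mathbb E\Phi(0)\le\log(mt^N)$. Also, $\Phi(\infty)\ge\log G_j^2$ for any $j$ with $d_j=0$. By (F2) and (F4),

$$\mathbb E\int\Delta\,\frac{ds}s\lesssim H:=N\log t+\log m.\tag{4}$$

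**Step 1: reduction to integrable speeds.** Eq. (2) gives $\lambda_{jn}\le\nu_{jn}$. Cauchy–Schwarz gives $|V_{jn}'|/(2V_{jn})\le\nu_{jn}$, so $|Q_j'/Q_j|\le d_j+\nu_j$. Taking $c=0$ in (2),

$$\operatorname{sp}(\mathbf Q)\le\Big(\sum_j\omega_j^2d_j^2\Big)^{1/2}+\sum_j\omega_j\nu_j.$$

Suppose that $\Delta(s)\ge1$. Since $\log^2y$ is concave for $y\ge e$,

$$s^2\sum_j\omega_j^2d_j^2\le\sum_j\omega_j^2\log^2\big(e^{1+\delta_j}\big)\le(1+\Delta)^2\le4\Delta^2.$$

Suppose instead that $\Delta(s)<1$. By (3),

$$\omega_j(s)=\omega_j(s/4)\,e^{(\Delta-\delta_j)/2}\le2\,\omega_j(s/4)\,e^{-3d_js/4}.$$

In both cases,

$$\Big(\sum_j\omega_j^2d_j^2\Big)^{1/2}\le\frac{2\Delta}s+2\sum_j\omega_j(s/4)\,d_je^{-3d_js/4}.$$

Insert these bounds in Theorem 1, use (4), and rescale $s$ in the last sum. With $\gamma_j(s)=\nu_j(s)+d_je^{-3d_js}$, we obtain

$$\mathbb EZ_I\lesssim H+\sum_j\int\gamma_j\,\mathbb E\omega_j\,ds,\qquad\int\gamma_j\,ds\le6N_j\sqrt t.\tag{5}$$

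Since $\omega_j\le1$ and $H\lesssim mN\sqrt t$, this proves the first bound of the theorem.

**Step 2: the term $p_j$.** Concavity of the logarithm gives $\sum_j\omega_j^2\delta_j\le\Delta$. By (3) and (4),

$$\sum_j\int\gamma_jp_j\,ds\le2\sqrt t\;\mathbb E\int\Delta\,\frac{ds}s\lesssim\sqrt t\,H.\tag{6}$$

**Step 3: the term $\sqrt{p_j}$.** Fix $r$. Rank the $m_r$ products with $N_j=r$ in nondecreasing order of $d_j$, starting from rank one. For $2^i\le m_r$, let $B_i$ consist of those with rank in $[2^i,2^{i+1})$. We claim that

$$\sum_{j\in B_i}\int\gamma_jp_j\,ds\lesssim r\sqrt t\log t.\tag{7}$$

For $i=0$, this follows from (5). For $i\ge1$, let $A_i$ consist of the $2^i-1$ products of lower rank. Put

$$d_*=\min_{j\in B_i}d_j,\qquad W=\sum_{l\in A_i}G_l^2,\qquad\tilde K_j=e^{2d_*s}K_j,\qquad\tilde\Phi=\log\Big(W+\sum_{j\in B_i}\tilde K_jG_j^2\Big).$$

For $l\in A_i$, we have $\tilde K_l\ge1$. Hence $\omega_j^2\le\tilde K_jG_j^2e^{-\tilde\Phi}$ for $j\in B_i$.

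For $j\in B_i$, the function $\tilde K_j$ has the same form as $K_j$, with $d_j-d_*\ge0$ in place of $d_j$. So (3) applies to $\tilde\delta_j=\log\big(\tilde K_j(s/4)/\tilde K_j(s)\big)$, and

$$\gamma_j\le\nu_j+(d_j-d_*)+d_*e^{-3d_*s}\le\frac{2\sqrt t\,\tilde\delta_j}s+d_*e^{-3d_*s}.$$

As in Step 2, treating $W$ as a term with zero increment,

$$\sum_{j\in B_i}\omega_j^2\tilde\delta_j\le\tilde\Phi(s/4)-\tilde\Phi(s).$$

By (F2), the left side of (7) is therefore $\lesssim1+\sqrt t\;\mathbb E[\tilde\Phi(0)-\tilde\Phi(\infty)]$. Concavity and (F4) give

$$\mathbb E\tilde\Phi(0)\le\log\big(|A_i|+t^r|B_i|\big),\qquad\mathbb E\tilde\Phi(\infty)\ge\mathbb E\log W\ge\log|A_i|-2r.$$

Since $|B_i|\le2|A_i|$, the difference is $\lesssim r\log t$. This proves (7).

By Cauchy–Schwarz, (5) and (7),

$$\sum_{j\in B_i}\int\gamma_j\sqrt{p_j}\,ds\le\Big(\sum_{j\in B_i}\int\gamma_jp_j\,ds\Big)^{1/2}\Big(\sum_{j\in B_i}\int\gamma_j\,ds\Big)^{1/2}\lesssim r\sqrt{2^i\,t\log t}.$$

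The sum over $i$ is $\lesssim r\sqrt{m_r\,t\log t}$. Inserting Lemma 2 in (5), and using this estimate together with (6), gives the second bound. ∎

### C.3 Proof of Theorem 2

**Upper bound.** If $m\le\log_2t$, use the first bound of Theorem 3. Otherwise use the second, together with $\sum_rr\theta^r<\infty$ and $\log m\lesssim\sqrt m$.

For the lower bound, we switch the weights on one at a time.

**Lemma 3.** *Fix the number of weights in each factor and their variances, and list all weights in any order. Let $F_l$ be the value of (1) when the monomials of the first $l$ weights are replaced by $1$ and all others by $0$. Then the supremum of $\mathbb EZ(F)$ over the supports is at least $\sum_l\Pr(F_{l-1}F_l<0)$.*

*Proof.* Give the $i$th weight the exponent $R^{2i}$, and consider the increasing points $x_l=\exp(-R^{-2l-1})$. As the integer $R$ tends to infinity, $x_l^{R^{2i}}$ tends to $1$ for $i\le l$ and to $0$ for $i>l$. Thus $F(x_l)\to F_l$. The intermediate value theorem and Fatou's lemma finish the proof. ∎

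**The construction.** Let $\ell=\min\{m,1+\lfloor\log_{512}t\rfloor\}\asymp L$. Take positive integers $r,b$ with $2r\le N$ and $\ell b\le m$. We use $\ell$ groups of $b$ products. Any leftover products are single monomials, switched on last. A product in group $i$ has

- $r$ *active* factors, with $t$ weights each;
- $r$ *passive* factors, with $512^{i-1}\le t$ weights each.

Switch the groups on in order. Within a group, first switch on all passive weights and $\lceil t/2\rceil$ weights of every active factor. Then switch on the remaining $br\lfloor t/2\rfloor$ weights. We count sign changes only in these last steps.

**One counted step.** Suppose the step acts on product $j$ of group $i$, in a factor that already has $c$ weights on. Define $\mathbf Q$ and $\omega_j$ from the variances of the products just before the step.

Condition on all factors except this one and one factor of each other product. Then $F_{l-1}$ is $\mathcal N(0,\|\mathbf Q\|^2)$, and $F_l-F_{l-1}$ is an independent $\mathcal N(0,Q_j^2/c)$ variable. By (F1),

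$$\Pr(F_{l-1}F_l<0)=\frac1\pi\,\mathbb E\arctan\frac{\omega_j}{\sqrt c}\ge\frac{\mathbb E\omega_j}{4\sqrt t}.\tag{8}$$

Put $U=(512^{i-1}t)^r$. The products of group $i$ have variance between $2^{-r}U$ and $U$. Those of group $i-h$ have variance $512^{-hr}U$, and later products vanish. Hence

$$\mathbb E\sum_{j'\ne j}Q_{j'}^2\le\beta U,\qquad\beta=b-1+2b\cdot512^{-r}.$$

This sum is at most $2\beta U$ with probability at least $1/2$.

By (F4), $\mathbb E|G_j|^{-1/2}\le2^{2r-1}$. So, independently, $|G_j|\ge16^{-r}$ with probability at least $1/2$, and in that case $Q_j^2\ge512^{-r}U$. Consequently,

$$\mathbb E\omega_j\ge\tfrac14\big(1+2\beta\cdot512^r\big)^{-1/2}.\tag{9}$$

**Choice of parameters.** There are $\ell br\lfloor t/2\rfloor$ counted steps.

- For $b=1$ and $r=\lfloor N/2\rfloor$, the right side of (9) is $1/(4\sqrt5)$. Lemma 3 and (8) give $Z^*\gtrsim NL\sqrt t$.
- For $r=1$ and $b=\lfloor m/\ell\rfloor$, the right side of (9) is $\gtrsim b^{-1/2}$. This gives $Z^*\gtrsim\ell\sqrt{bt}\gtrsim\sqrt{mLt}$.

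The two bounds together prove the theorem. ∎

For the variant in Section 4, pad each product with $q=N-2r$ passive factors that have one weight each, and give the leftover products $N$ such factors. The threshold for $|G_j|$ becomes $16^{-r}4^{-q}$, so (9) loses at most a factor $4^q$. We have $q\le1$ in the first choice of parameters and $q\le N$ in the second.

## D Proofs for general weights

For each factor and each product, define the convex piecewise affine functions

$$T_{jn}(s)=\max_{k\in S_{jn}}\big(\log v_{jnk}-ks\big),\qquad T_j=\sum_nT_{jn}.$$

Each $T_j$ has at most $Nt$ affine pieces. Also put $y_{jnk}=v_{jnk}\,e^{-ks-T_{jn}}\in(0,1]$.

### D.1 Proof of Theorem 4

**Upper bound.** Each $y_{jnk}$ is log-concave, so its total variation on $\mathbb R$ is at most $2$. Thus $\eta_{jn}=\sum_k|y_{jnk}'|$ has integral at most $2t$.

Let $\sigma_{jn}\ge e^{T_{jn}}$ be the standard deviation of $f_{jn}(e^{-s})$. The normalized coordinates $v_{jnk}e^{-ks}/\sigma_{jn}$ are at most $y_{jnk}$. Taking $c=T_{jn}'$ in (2), and differentiating $\log\sigma_{jn}$, we get almost everywhere

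$$\lambda_{jn}\le\eta_{jn},\qquad\big|(\log\sigma_{jn})'-T_{jn}'\big|\le\eta_{jn}.$$

In particular, $\sum_{j,n}\int\lambda_{jn}\le2mNt$.

Fix $G_1,\dots,G_m$. The functions $h_j=\log|Q_j|$ and $h=\max_jh_j$ are convex. Moreover, $h_j=T_j+\rho_j$ with $\int|\rho_j'|\le2Nt$. Put $z_j=e^{h_j-h}$, so that $\omega_j\le z_j\le1$. Taking $c=h'$ in (2) gives $\operatorname{sp}(\mathbf Q)\le\sum_j|z_j'|$.

The function $T_j-h$ is concave on each affine piece of $T_j$. So $\mathbb R$ splits into at most $2Nt$ intervals on which it is monotone. On each such interval $J$, either the positive or the negative part of $z_j'$ is bounded by $|\rho_j'|$. Hence

$$\int_J|z_j'|\le1+2\int_J|\rho_j'|.$$

Summing gives $\int|z_j'|\le6Nt$. By Theorem 1, the expected number of positive zeros is at most $8mNt/\pi$. Negative zeros obey the same bound, and the origin adds at most one.

**Lower bound.** Use Lemma 3 with $N$ factors per product and $t$ weights per factor. First switch on one weight of every factor. In each of the remaining $mN(t-1)$ steps, both $F_{l-1}$ and the multiplier of the new weight are almost surely nonzero. As the variance of the new weight tends to infinity, the probability of a sign change tends to $1/2$. Choose the variances successively so that each probability is at least $1/4$. ∎

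### D.2 Proof of Theorem 5

The hypothesis is preserved under $x\mapsto-x$, so it suffices to count positive zeros. Write $a_{jnk}=v_{jnk}\,\xi_{jnk}$. Then $\xi_{jnk}$ has variance one, and its mean is at most $1/\varepsilon$ in absolute value.

**Normalization.** Let $T=\max_jT_j$ and $y_j=e^{T_j-T}$. The function $T$ is a maximum of at most $mNt$ affine functions. Cut $\mathbb R$ at $0$ and at the breakpoints of $T$ and of all $T_{jn}$. This gives $O(mNt)$ intervals. Their endpoints are deterministic, and hence almost surely not zeros.

On one such interval $I$,

$$\Psi(s):=e^{-T(s)}F(e^{-s})=\sum_jy_j\prod_n\sum_k\xi_{jnk}\,y_{jnk}.$$

There are at most $2mNt$ functions $y$ here. On $I$, each has the form $e^{\alpha_y+\beta_ys}$ and is at most $1$. We extend them, and $\Psi$, to entire functions.

As a polynomial in the $y$'s, $\Psi$ is affine in each variable. The absolute values of its coefficients sum to

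$$A=\sum_j\prod_n\sum_k|\xi_{jnk}|,\qquad\text{with}\qquad\mathbb EA\le m(2t/\varepsilon)^N.$$

**Anti-concentration.** Fix $s_0\in I$, and choose $j$ with $y_j(s_0)=1$. The normalized factors of this product are independent Gaussians of variance at least one. Integrating them one at a time with (F4) gives $\mathbb E|\Psi(s_0)|^{-1/2}\le2^N$. For $X=A/|\Psi(s_0)|$, Hölder's inequality yields

$$\mathbb EX^{1/3}\le(\mathbb EA)^{1/3}\big(\mathbb E|\Psi(s_0)|^{-1/2}\big)^{2/3}\le B:=\big(m(8t/\varepsilon)^N\big)^{1/3}.$$

**One disc.** Let $d>0$ be the distance from $s_0$ to the boundary of $I$, and put $z_y=|\beta_y|d/2$. For complex $s$ with $|s-s_0|\le d/2$, the point $\operatorname{Re}s$ lies in $I$ at distance at least $d/2$ from the boundary. Therefore

$$|y(s)|\le e^{-z_y},\qquad|y(s)-y(s_0)|\le z_ye^{-z_y}.$$

It follows that $|\Psi(s)-\Psi(s_0)|\le A\sum_yz_ye^{-z_y}$. By (F5), the number of zeros with $|s-s_0|\le d/4$ is at most

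$$\log_2\Big(1+X\sum_yz_ye^{-z_y}\Big)\le3\sum_y\log_2\Big(1+\big(Xz_ye^{-z_y}\big)^{1/3}\Big).$$

We have $ze^{-z}\le\min\{z,1/z\}$. By concavity, the expected number of these zeros is at most

$$3\sum_{y:\,\beta_y\ne0}\log_2\big(1+B\min\{z_y,1/z_y\}^{1/3}\big).\tag{10}$$

**Covering.** The disc covers the distances $[3d/4,5d/4]$ from the nearest endpoint. So the interior of $I$ is covered by discs whose values of $d$ form at most two geometric sequences with ratio $3/5$.

Fix $y$ and one sequence. There are $O(\log B)$ terms with $B^{-3}\le z_y\le B^3$, and each contributes $O(\log B)$ to (10). The other terms are dominated by two geometric series with sum $O(1)$.

Thus $\mathbb EZ_I\lesssim mNt\log^2B$. Summing over the $O(mNt)$ intervals proves the theorem. ∎

## E Limitations

Our results concern random and perturbed coefficients. They do not settle the worst-case real τ-conjecture, and they imply no circuit lower bound. We do not claim that the exponents in Theorem 5 are optimal. When every product must have exactly $N$ factors and $1\ll N\lesssim\log m$, our upper and lower bounds damp the term $\sqrt m$ at different exponential rates. Finally, the comparison with earlier work reflects the literature known to us, and we cannot exclude recent independent progress.
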